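# No Regret Learning in Oligopolies: Capacity before Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreps and Scheinkman reconciled the Cournot and Bertrand models by showing that firms which first build capacity and then compete in price reach the Cournot outcome. We ask whether this survives when equilibrium is replaced by no-regret learning in both decisions. We assume efficient rationing, single-peaked revenue and a common unit cost of capacity. For smooth, convex, log-concave inverse demand and any number of firms, we prove a dichotomy: all no-regret histories converge to the Cournot price and output if and only if demand is elastic at the Cournot price.

In each classical model, no-regret profits vanish as the number of firms grows. We show that this fails in the combined model whenever demand is inelastic at the competitive price, even if prices are always in Nash equilibrium. With linear demand and cheap capacity, arbitrarily many no-regret firms can keep over 92% of the monopoly profit. Requiring no swap regret in both decisions does not restore competition: if demand is nearly constant up to a reservation price, arbitrarily many such firms can keep almost all of the monopoly profit. These negative results exhibit histories and do not concern a particular algorithm.

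## 1 Introduction

Cournot firms choose quantities and Bertrand firms choose prices, but most real firms choose both. They commit to a capacity for a season and then adjust their prices from day to day. Kreps and Scheinkman [11] proved that, for a duopoly with concave demand and efficient rationing, the equilibrium outcome of this two-stage game is the Cournot outcome. Their theorem is the standard justification for applying the Cournot model to firms that set prices.

The equilibria of this game have been studied extensively, for more general demand [18] and for more firms [3, 6]. Davidson and Deneckere [5] showed that the conclusion depends on the rationing rule. Madden [14] showed that this dependence disappears when demand is elastic everywhere and costs are sunk.

Firms that learn need not play an equilibrium. A weaker hypothesis is that they have *no regret*: in hindsight, no fixed action would have done significantly better. A more demanding version is *no swap regret* [2], which also excludes gains from systematically replacing each action by another. The two hypotheses correspond to coarse correlated and correlated equilibria.

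Both are well understood when firms make only one of the two decisions. Correlated equilibria give the Nash outcome in linear Cournot markets [13] and marginal cost pricing in symmetric Bertrand markets [10]. No-swap-regret learners also reach Nash prices in the symmetric logit duopoly [17], and low swap regret has been proposed as a regulatory test for the absence of collusion [9]. No-regret Bertrand firms can earn positive profits [16], but these decay exponentially in the number of firms [8, 15].

The work closest to ours is that of Nadav and Piliouras [16]. Strengthening a result of Even-Dar, Mansour and Nadav [7], they showed that no-regret Cournot firms facing linear demand reach the Nash price on almost every day. Comparing this with their Bertrand examples, they argued that learning brings the two models into agreement: markups are removed by adding competitors. We study the model that combines the two decisions, which to our knowledge has not been analyzed under regret minimization.

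### 1.1 Our results

Throughout, revenue is single-peaked in price, rationing is efficient, and capacity costs $c>0$ per unit. We call demand *regular* if inverse demand is smooth, convex and log-concave. Linear demand is regular.

1. **The Kreps–Scheinkman outcome is learned exactly when demand is elastic.** For regular demand and any $n\ge2$, all no-regret histories converge to the Cournot price and output if and only if demand is elastic at the Cournot price (Theorems 4.2 and 4.3). For $D(p)=1-p$ the condition is $c\ge (n-1)/(2n)$.

2. **Adding firms need not remove profits.** If demand is inelastic at $c$, no-regret profits can stay bounded away from zero as $n\to\infty$. This holds under every selection of Nash equilibria in the pricing stage (Theorem 4.4). For regular demand the inelasticity condition is also necessary. If pricing is only required to have no regret, then with linear demand and small $c$ the industry can keep over 92% of the monopoly profit (Theorem 4.5).

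3. **No swap regret is not a remedy.** For every smooth demand curve with $D'(0)<0$ and all small $c$, arbitrarily many firms with no swap regret in either decision can collect almost twice their costs. If demand is nearly constant up to a reservation price, they can keep almost the whole monopoly profit (Theorem 4.6).

| | Cournot | Bertrand | Capacity before price |
|---|---|---|---|
| Equilibrium (pure quantities or capacities) | 0 | 0 | 0 |
| No swap regret | 0 | 0 | **Nearly the monopoly profit in some markets** |
| No regret | 0 | 0 | **For regular demand, positive iff demand is inelastic at $c$** |

Table 1: The largest sustainable industry profit as $n\to\infty$.

The third result rests on a new correlated equilibrium of price competition with capacity constraints (Theorem 3.3). In it, a small probability of a price war is enough to support prices far above the Nash level.

## 2 Preliminaries

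### 2.1 Models of Oligopoly

Prices lie in $[0,V]$, where $V$ is the consumers' reservation price. Demand $D:[0,V]\to[0,\infty)$ is continuous and strictly decreasing. Its inverse $P$ is extended by $P(Q)=V$ for $Q\le D(V)$ and $P(Q)=0$ for $Q\ge D(0)$. We write $\omega$ for the modulus of continuity of $P$, and $\langle x\rangle$ for the truncation of $x$ to $[0,1]$.

We assume that $R(p)=pD(p)$ is strictly increasing up to a price $\hat p\le V$ and strictly decreasing afterwards. Demand is *inelastic* at $p$ if $p<\hat p$, and *elastic* otherwise.

**Definition 2.1.** *A Bertrand–Edgeworth oligopoly with capacities $k=(k_1,\dots,k_n)$ is the game in which firm $i$ posts a price $p_i$ and receives the revenue*
$$k_i\,p_i\Big\langle \frac{D(p_i)-B_i}{A_i}\Big\rangle,\qquad B_i=\sum_{j:\,p_j<p_i}k_j,\quad A_i=\sum_{j:\,p_j=p_i}k_j .$$
*Firms without capacity are ignored. The* yield *of a firm is its expected revenue per unit of capacity.*

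This is efficient rationing, with ties split in proportion to capacity. Let $K=\sum_i k_i$. Three facts follow from the definition.

- **(F1)** Posting $P(K)$ guarantees the yield $P(K)$.
- **(F2)** Total sales $S$ are at most $K$, and no unit is sold above $P(S)$.
- **(F3)** A firm's revenue is nondecreasing in its rivals' prices.

A mixed Nash equilibrium exists by Theorem 5 of Dasgupta and Maskin [4]. That theorem covers games on compact intervals whose payoffs are bounded, are discontinuous only at ties, have an upper semicontinuous sum, and are weakly lower semicontinuous in the player's own action. Here total revenue is continuous, and a firm loses nothing in the limit by approaching a positive price from below or the price zero from above.

**Definition 2.2.** *In a Kreps–Scheinkman oligopoly, $n\ge2$ firms choose capacities $k_i\ge0$ at unit cost $c\in(0,V)$, and then play the resulting Bertrand–Edgeworth oligopoly. In the associated Cournot oligopoly, firm $i$ receives $k_i(P(K)-c)$.*

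The monopoly profit is $\max_p(p-c)D(p)$. Demand is *regular* if $D(V)=0$ and, on $[0,D(0))$, the function $P$ is twice continuously differentiable, convex and log-concave, with $P'<0$. In this case $(P-c)/|P'|$ is nonincreasing, so the Cournot equilibrium is unique and symmetric. We denote its individual output, total output and price by $k^*$, $K^*$ and $p^*$. They satisfy
$$p^*-c=bk^*,\qquad\text{where } b=-P'(K^*).$$

### 2.2 Regret Minimization

**Definition 2.3.** *A distribution over price vectors is an $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) if no firm gains more than $\epsilon$ by switching to a fixed price. It is an $\epsilon$-correlated equilibrium ($\epsilon$-CE) if no firm gains more than $\epsilon$ by switching to a measurable function of its own price. We omit $\epsilon$ when it is zero.*

For the empirical distribution of a sequence of days, these conditions say that average regret, or average swap regret, is at most $\epsilon$.

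Time is divided into seasons. Capacities are chosen once per season and prices are chosen daily. A *pricing rule* assigns to each capacity vector the distribution of daily prices that would prevail if it were built.

**Definition 2.4.** *A history is a sequence of capacity vectors $k^t$ and pricing rules $\mu^t$. Let $u_i^t(k)$ be the expected revenue of firm $i$ under $\mu^t(k)$, minus $ck_i$. The history has* no regret *if every $\mu^t(k)$ is an $\epsilon_t$-CCE, where $\epsilon_t\to0$, and for every firm $i$*
$$\sup_{x\ge0}\sum_{t=1}^T\big(u_i^t(x,k^t_{-i})-u_i^t(k^t)\big)\le o(T).$$
*It has* no swap regret *if the same holds with $\epsilon_t$-CE, and with $x$ replaced by an arbitrary function of $k_i^t$. Its* industry profit *is $\limsup_T\frac1T\sum_{t\le T}\sum_iu_i^t(k^t)$.*

Our constructions use exact equilibria of the pricing stage. The following lemma, proved in Appendix A, shows that seasons with finitely many days give the same profits.

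**Lemma 2.5.** *For every CE (respectively CCE) and every $\epsilon>0$, there is a finite sequence of days whose empirical distribution is an $\epsilon$-CE (respectively $\epsilon$-CCE) and gives each firm the same revenue up to $\epsilon$.*

We also record why Cournot profits vanish. Sum the firms' regrets against the fixed quantity $n^{-1/2}$. Since industry profit is at most $R(\hat p)$, we obtain
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}P\big(K^t+n^{-1/2}\big)\le c+R(\hat p)\,n^{-1/2}. \tag{1}$$
Because $K(P(K)-c)\le D(c)(P(K)-c)$ for every $K$, no-regret Cournot profits tend to zero as $n\to\infty$. By (F1), inequality (1) also holds in a Kreps–Scheinkman oligopoly. There, however, firms may charge more than $P(K)$.

## 3 Bertrand–Edgeworth Oligopolies

Fix capacities with $K>0$ and let $\kappa=\max_ik_i$. Define
$$h(z)=z\Big\langle 1-\frac{K-D(z)}{\kappa}\Big\rangle,\qquad d(z)=z-h(z),\qquad \ell=\max_zh(z).$$
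Thus $h(z)$ is the yield of a largest firm that posts $z$ and is undercut by everyone. The function $d$ is nondecreasing, and $\ell\le P(K-\kappa)$.

We first bound Nash yields. The payoff of the largest firm is classical under concavity assumptions [11, 3, 6]. Appendix A proves both of the following statements under our assumptions.

**Lemma 3.1.** *In every Nash equilibrium:*

*(i) Every yield is at least $\ell$, and every largest firm has yield exactly $\ell$. If $\ell=0$, all yields are zero. The highest price $\bar z$ in any support satisfies $h(\bar z)=\ell$.*

*(ii) If there are $N+1$ firms and $N$ of them have capacity $\kappa$, every yield is at most $\ell+P(K-\kappa)/N$.*

*(iii) The yields of any two firms $i,j$ differ by at most $\omega(k_i+k_j)$.*

**Corollary 3.2.** *Fix $L>0$. Suppose that $n-1$ firms have capacity $L/n$ each, and the remaining firm has capacity $x>0$. Its Nash yield is at most $P(L)+o(1)$ as $n\to\infty$, uniformly in $x$. If $x\ge x_0\ge L/n$, its Nash yield is at most $\max\{P(Z)/2,\ P(Z+x_0/2)\}$, where $Z=L(n-1)/n$.*

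Now consider $m\ge3$ firms with equal capacities. We say that they have the *Edgeworth range* $[\ell,\bar p]$ if $h$ attains its maximum at $\bar p>\ell$, is continuously differentiable on $[\ell,\bar p]$, and has $h'>0$ on $[\ell,\bar p)$. Then $d(\ell)>0$, and on this range we put
$$G=\frac{\ell-h}{d},\qquad F=1-G,\qquad f=F'=\frac{h'+Gd'}{d}.$$
The function $F$ is a distribution function on $[\ell,\bar p]$, with $f>0$ in the interior. It has the form of the classical mixed strategy for two firms [12].

Every Nash equilibrium yields $\ell$. Correlation can instead place the prices anywhere in the Edgeworth range, provided that $m$ is large relative to a constant determined by $h$ and the target.

**Theorem 3.3.** *Suppose that $m\ge3$ equal firms have the Edgeworth range $[\ell,\bar p]$. Let $I=[\alpha,\beta]\subset(\ell,\bar p)$ have length $\eta$, where $0<\eta\le d(\alpha)$, and put*
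$$C=\max_{s\in I}\frac{d(s)}{\eta^2f(s)F(s)G(s)},\qquad \delta=\frac C{m-2}.$$
*If $\delta\le1$, there is a CE in which all prices lie in $I$ with probability at least $1-\delta$, and every firm has yield at least $(1-\delta)(1-1/m)\alpha$.*

*Proof.* For an atomless distribution $\nu$, let $\sigma(\nu)$ be the following lottery. Two firms chosen uniformly at random, the *leaders*, receive independent prices from $\nu$. The other firms, the *followers*, all receive the lower of these two prices. Let $U$ be uniform on $I$. We claim that
$$(1-\delta)\,\sigma(U)+\delta\,\sigma(F)$$
is a CE. A firm learns its price $s$, but learns neither its role nor which lottery was used.

A deviation below $\ell$ is no better than $\ell$, and a deviation above $\bar p$ is no better than $\bar p$. So consider a price $z\in[\ell,\bar p]$, and let $M$ be the highest rival price. Since $h(\bar p)>0$, demand at $z$ exceeds the capacity of $m-1$ firms. The firm therefore sells out if $M>z$, and has yield $h(z)$ if $M<z$. In each case below $M$ is atomless, so the yield at $z$ is
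$$h(z)+d(z)\Pr[M>z].$$

*A leader in $\sigma(F)$.* Here $M$ is the other leader's price, so every $z$ yields $h(z)+d(z)G(z)=\ell$. There is no gain.

*A follower in $\sigma(F)$.* This case has density $2\delta\frac{m-2}{m}f(s)G(s)$, and $M$ is distributed as $F$ conditioned on exceeding $s$. Obedience yields $s$. A deviation to $z<s$ loses $s-z$. A price $z\ge s$ yields $h(z)+(\ell-h(z))/G(s)$, and so loses
$$(h(z)-h(s))\,F(s)/G(s).$$

*A firm holding the lower price in $\sigma(U)$.* Here $M$ is uniform on $[s,\beta]$ and obedience yields $s$. Lower prices yield less. A price $z\in(s,\beta]$ yields $z-d(z)\frac{z-s}{\beta-s}\le s$, because $d(z)\ge\eta$. A price above $\beta$ yields $h(z)\le\ell<s$. There is no gain.

*The firm holding the higher price in $\sigma(U)$.* This case has density at most $\frac{2(s-\alpha)}{m\eta^2}$, and $M$ is uniform on $[\alpha,s]$. Obedience yields $h(s)$. A deviation to $z>s$ gains $h(z)-h(s)$. Since $h$ and $d$ are nondecreasing on the range, a deviation to $z<s$ gains at most $d(s)\frac{s-z}{s-\alpha}$.

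Only the last case offers a gain, and it occurs only for $s\in I$. Weight the four cases by their densities. The total gain from $z>s$ is at most
$$\frac2m\,(h(z)-h(s))\Big(\frac1\eta-Cf(s)F(s)\Big),$$
and the total gain from $z<s$ is at most
$$\frac2m\,(s-z)\Big(\frac{d(s)}{\eta^2}-Cf(s)G(s)\Big).$$
Both are nonpositive, by the choice of $C$ and because $d(s)\ge\eta$. Hence the mixture is a CE. Finally, under $\sigma(U)$ each firm holds the lower price, and sells out, with probability $1-1/m$. □

Only one firm per day is tempted to deviate, whereas each price war $\sigma(F)$ creates $m-2$ firms that strictly prefer to obey. This is why rare wars suffice. Singling out two players at random is a device that Pavlov [19] used to raise bidders' payoffs in all-pay auctions.

## 4 Kreps–Scheinkman Oligopolies

As a benchmark, every subgame perfect equilibrium with pure capacities gives a Cournot outcome. Indeed, in such an equilibrium $K>0$ and $\ell>0$. If $D(\bar z)<K$, a largest firm could cut its capacity to $D(\bar z)-K+\kappa$ and secure the same revenue by posting $\bar z$. Hence $\bar z\le P(K)$. By (F1), each firm then earns its Cournot payoff and has no profitable Cournot deviation.

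To analyze learning, we follow [7, 16] and sum the regrets against the Cournot actions. For regular demand, let
$$\Lambda(Q)=p^*K^*+(p^*-bK^*)(Q-K^*)$$
be the tangent to $QP(Q)$ at $K^*$. Let $X$ be the industry's revenue on a given day, and let $\mathbb E_t$ and $\Pr_t$ refer to the days of season $t$.

**Lemma 4.1.** *If demand is regular, every no-regret history satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\Lambda(K^t)-\mathbb E_tX\big)\le0 .$$

*Proof.* Fix a season and write $\Delta=K-K^*$ and $\Delta_i=k_i-k^*$. By (F1) and the convexity of $P$,
$$u^t_i(k^*,k_{-i})\ge k^*\big(P(K^*+\Delta-\Delta_i)-c\big)-\epsilon_t\ge k^*\big(p^*-b(\Delta-\Delta_i)-c\big)-\epsilon_t .$$
Sum over $i$, subtract $\sum_iu^t_i(k)=\mathbb E_tX-cK$, and use $c=p^*-bk^*$. The total regret against $k^*$ in this season is at least
$$p^*K^*+\big(c-(n-1)bk^*\big)\Delta-\mathbb E_tX-n\epsilon_t=\Lambda(K)-\mathbb E_tX-n\epsilon_t .$$
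Averaging over seasons proves the lemma. □

### A) Elastic demand

**Theorem 4.2.** *Suppose that demand is regular and is elastic at $p^*$. Then in every no-regret history, for every $\epsilon>0$,*
$$\frac1T\sum_{t\le T}\Pr\nolimits_t\big[\,|S-K^*|>\epsilon\ \text{ or }\ |X-p^*K^*|>\epsilon\,\big]\to0 .$$
*If $p^*>\hat p$, then also $|K^t-K^*|\le\epsilon$ in all but $o(T)$ of the first $T$ seasons.*

Thus on almost every day, both total sales and the average price paid are close to their Cournot levels.

*Proof.* Let $W(Q)=QP(Q)$. It peaks at $\hat Q=D(\hat p)$, and elasticity means that $K^*\le\hat Q$. On $[0,\hat Q]$ we have $W'\ge0$, that is, $Q|P'|\le P$. Log-concavity then gives
$$W''=2P'+QP''\le2P'+Q(P')^2/P\le P'<0 .$$
So $W$ is strictly concave on $[0,\hat Q]$, and $\Lambda$ is nondecreasing. Since $W$ is below its peak after $\hat Q$, it follows that $\Lambda(Q)>W(Q)$ for all $Q\ne K^*$. Now write
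$$\Lambda(K)-X=\big(\Lambda(K)-\Lambda(S)\big)+\big(\Lambda(S)-W(S)\big)+\big(W(S)-X\big).$$
All three terms are nonnegative, the first and last by (F2). By Lemma 4.1, the average of each tends to zero.

On the compact set $\{S\in[0,D(0)]:|S-K^*|\ge\epsilon\}$, the second term is bounded away from zero. Markov's inequality therefore gives the claim for $S$. The third term and the continuity of $W$ give the claim for $X$. If $p^*>\hat p$, then $\Lambda$ has positive slope, and the first term gives the claim for $K$. □

The elasticity condition is necessary, as we prove in Appendix B.

**Theorem 4.3.** *Suppose that demand is regular and is inelastic at $p^*$. Then there is a no-regret history in which every firm earns strictly more than its Cournot profit, and all firms post $\hat p>p^*$ on a fixed positive fraction of days.*

### B) Inelastic demand

We now let the number of firms grow. The next result needs no regularity and no coordination on prices.

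**Theorem 4.4.** *Suppose that demand is inelastic at $c$. There are $\Pi>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every pricing rule that always selects a Nash equilibrium, some no-regret history uses that rule in every season and has industry profit at least $\Pi$.*

*Proof.* The market alternates between concentrated and fragmented seasons. Capacity is larger in the concentrated seasons, and yet its yield is higher.

*Parameters.* Let $v(Y)=\max_zz(D(z)-Y)$. On $[0,D(0)]$ this function decreases continuously and strictly from $R(\hat p)$ to $0$. Hence for $r\in[c,\hat p)$ the equation $v(Y)=R(r)$ has a solution $Y>0$ that is continuous in $r$. Fix $r\in(c,\hat p)$ so close to $c$ that
$$K_1:=D(r)+Y>D(c).$$
Choose $\eta>0$ with $r+\eta<\hat p$ and $(r-c)K_1>(r-c+3\eta)D(c)$. Choose $x_0\in(0,D(r))$ with $\omega(2x_0)\le\eta$, and put
$$c_0=\max\{c/2,\ P(D(c)+x_0/2)\}<c.$$
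For a rational $\delta>0$, let $\theta=\delta(r-c+3\eta)/(1-\delta)$ and $L=D(c-\theta)$. Take $\delta$ so small that $\theta<c$, that $\delta V+(1-\delta)c_0\le c$, and that
$$\Pi:=\delta(r-c)K_1-(1-\delta)\theta L=\delta\big((r-c)K_1-(r-c+3\eta)L\big)>0 .$$

*The history.* The capacity sequence is periodic. A fraction $\delta$ of the seasons are *concentrated*: one dominant firm builds $D(r)$, and each other firm builds $Y/(n-1)$. The firms take equal turns at being dominant. The remaining seasons are *fragmented*: every firm builds $L/n$.

In a fragmented season every yield is at least $c-\theta$, by (F1). In a concentrated season the dominant firm is the largest once $n$ is large. A price $z$ attaining $v(Y)$ has $R(z)>R(r)$, so $z>r$ and $D(z)-Y<D(r)$. Therefore $\ell=v(Y)/D(r)=r$, and every yield is at least $r$ by Lemma 3.1(i). Each firm thus earns at least $\Pi/n$ on average.

It remains to show that, for large $n$, every fixed capacity $x>0$ has average yield at most $c$.

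*Deviations with $x\ge x_0$.* For large $n$ we have $L(n-1)/n\ge D(c)$ and $x_0\ge L/n$. By Corollary 3.2, the yield in fragmented seasons is at most $c_0$. The average yield is at most $\delta V+(1-\delta)c_0\le c$.

*Deviations with $x<x_0$.* Consider a concentrated season in which another firm is dominant. By Lemma 3.1(i), that firm's revenue is at most $v\big(Y\frac{n-2}{n-1}\big)$, which is below $R(r+\eta)$ for large $n$. If all its rivals had yields above $r+\eta$, they would all price above $r+\eta$, and it could earn $R(r+\eta)$ by posting that price. So one of its rivals has yield at most $r+\eta$.

For large $n$ all these rivals have capacity at most $x_0$. By Lemma 3.1(iii), the deviator's yield is at most $r+2\eta$. The deviator's own turns form a fraction $\delta/n$ of the seasons, and Corollary 3.2 covers the fragmented seasons. Uniformly in $x$, the average yield is therefore at most
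$$\delta(r+2\eta)+(1-\delta)(c-\theta)+o(1)=c-\delta\eta+o(1).\qquad\square$$

If demand is regular and elastic at $c$, then it is elastic at $p^*>c$ for every $n$, and Theorem 4.2 applies. So **for regular demand, no-regret profits vanish as $n\to\infty$ if and only if demand is elastic at the competitive price.**

When prices are also learned, the surviving profit can be large. Let $\Pi_n$ be the supremum of the industry profit over no-regret histories with $n$ firms.

**Theorem 4.5.** *Suppose that demand is inelastic at $c$, and let $w\in(c,\hat p)$ be the unique solution of*
$$g(w):=D(w)+\int_w^{\hat p}\frac{dR(z)}z=D(c).$$
*Then $\liminf_n\Pi_n\ge(w-c)D(c)$. If demand is also regular, then $\limsup_n\Pi_n\le R(\hat p)-cD(c)$.*

The proof is in Appendix B. For $D(p)=1-p$ we have $g(w)=w+\ln\frac1{2w}$, and $g(0.23)>1$. The monopoly profit tends to $1/4$ as $c\to0$. Hence for every small $c$ and all sufficiently large $n$, the industry can keep more than 92% of it.

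### C) No swap regret

In a symmetric Bertrand market, passing from no regret to no swap regret removes all profit. With capacities, it may remove almost none.

**Theorem 4.6.** *Let $\gamma>0$.*

*(a) For all $0<c<V$ there is an integer $m$ with the following property. For every continuously differentiable demand with $D(0)=1$ and $-1/m^2\le D'<0$, and every $n\ge m$, some no-swap-regret history has industry profit at least $1-\gamma$ times the monopoly profit.*

*(b) Let $D$ be twice continuously differentiable near $0$, with $D'(0)<0$. For every sufficiently small $c$ there is an integer $m$ such that, for every $n\ge m$, some no-swap-regret history has total capacity $D(0)$ and industry profit at least $(1-\gamma)cD(0)$.*

In both parts the market stays fixed as $n$ grows, so no-regret profits in the associated Cournot oligopoly tend to zero.

*Proof.* In every season, $m$ active firms build the same capacity $\kappa$ and the others build nothing. At this capacity vector, prices follow the CE of Theorem 3.3. At every other vector, they follow an arbitrary Nash equilibrium. Since capacities are constant, it suffices to show that no firm gains from changing its capacity.

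Let $h$ and $\ell$ refer to the $m$ equal firms, and put
$$\lambda=\frac{P((m-2)\kappa)}{m-1},\qquad \ell_\xi=\max_z\frac{z\,\big(D(z)-(m-2+\xi)\kappa\big)}{\kappa}.$$
After an entry or an expansion, the largest capacity is at least $\kappa$, and the remaining capacity is at least $(m-1)\kappa$. The new function $h$ is therefore no larger than the old one. Lemma 3.1(i) and (ii) give the following bounds:

- A firm that enters or expands has yield at most $\ell+\lambda$.
- An active firm that shrinks to $\xi\kappa$, where $0<\xi<1$, has yield at most $\ell_\xi+\lambda$.

*(a)* Decrease $\gamma$ if necessary, so that $\gamma V\le(1-\gamma)(V-c)$. Put $\rho=c/(2V)$ and $\kappa=1/(m-1+\rho)$. For large $m$,
$$h(z)=z\Big(\rho-\frac{1-D(z)}{\kappa}\Big).$$
As $m\to\infty$, this converges to $\rho z$ in $C^1[0,V]$, uniformly over the admissible demands. So for large $m$ the Edgeworth range is $[\ell,V]$, with $\ell\le c/2$ and $\ell\to c/2$.

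Fix $I=[\alpha,\beta]$ with
$$c+(1-\gamma)(V-c)<\alpha<\beta<V,\qquad \beta-\alpha<(1-\rho)\alpha .$$
On $I$ the functions $d,f,F,G$ converge uniformly to positive limits, so the constant $C$ stays bounded. By Theorem 3.3, for large $m$ each active firm earns at least $(1-\gamma)(V-c)\kappa$. Since $m\kappa\ge1$ and the monopoly profit is at most $V-c$, the industry profit is as claimed.

For large $m$ we also have $\lambda\le c/2$, so entry and expansion earn at most zero. A firm that shrinks has yield at most
$$V(\rho+1-\xi)+\lambda\le c+V(1-\xi).$$
Its profit is therefore at most $\xi\kappa\min\{V-c,\ V(1-\xi)\}$. This is at most $(1-\gamma)(V-c)\kappa$ if $\xi\le1-\gamma$, and at most $\gamma V\kappa$ otherwise. No deviation gains.

*(b)* Choose units so that $D(0)=1$ and $D'(0)=-1$. Fix $\tau\in(0,1/80]$ with $(\frac14-5\tau)/(\frac14+2\tau)\ge1-\gamma$. Let $m=\lceil(\frac14+\tau)/c\rceil$ and $\kappa=1/m$. For small $c$,
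$$\tfrac14+\tau\le c/\kappa\le\tfrac14+2\tau .$$
All limits below are taken as $c\to0$. We have $P(1-2\kappa)=(2+o(1))\kappa$. Hence $\lambda=o(\kappa)$, and only prices $z=\kappa\zeta$ with $\zeta\le3$ matter for $h$ and $\ell_\xi$.

The function $(1-D(\kappa\zeta))/\kappa$ converges to $\zeta$ in $C^2[0,3]$. So, before truncation, $h(\kappa\zeta)/\kappa$ converges to $\zeta(1-\zeta)$ in $C^2[0,3]$. An Edgeworth range therefore exists for small $c$, and
$$\ell/\kappa\to\tfrac14,\qquad\bar p/\kappa\to\tfrac12,\qquad\ell_\xi/\kappa\to(2-\xi)^2/4\quad\text{uniformly in }\xi .$$
Take $I=[(\frac12-2\tau)\kappa,\ (\frac12-\tau)\kappa]$. Its length is at most $d(\alpha)$, because $d(\alpha)/\kappa\to(\frac12-2\tau)^2>\tau$. The constant $C$ is unchanged by rescaling prices, so it stays bounded. By Theorem 3.3, each active firm has yield at least $(\frac12-3\tau)\kappa$, and so earns at least $(\frac14-5\tau)\kappa^2$. The industry earns at least $(\frac14-5\tau)\kappa\ge(1-\gamma)c$.

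Entry and expansion have yield at most $(\frac14+o(1))\kappa\le c$. For small $c$, a firm that shrinks earns at most
$$\xi\kappa^2\,\frac{(2-\xi)^2-1}{4}=\frac{\xi(1-\xi)(3-\xi)}4\,\kappa^2\le\frac3{16}\kappa^2\le\Big(\frac14-5\tau\Big)\kappa^2 .\qquad\square$$

In this construction, a change of capacity is followed by Nash pricing, as in models of repeated pricing after investment [1]. Those models deter price cuts through future punishment. Here every posted price is already a best response for that day, given what the price itself reveals about the rivals.

Two questions remain open. Theorem 4.5 does not determine the exact limit of $\Pi_n$. Theorem 4.6 needs many active firms, so it does not decide whether a duopoly with no swap regret must reach the Cournot outcome.

## References

[1] J.-P. Benoit and V. Krishna. Dynamic duopoly: Prices and quantities. *Review of Economic Studies*, 54, 1987.

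[2] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[3] N. Boccard and X. Wauthy. Bertrand competition and Cournot outcomes: Further results. *Economics Letters*, 68, 2000.

[4] P. Dasgupta and E. Maskin. The existence of equilibrium in discontinuous economic games, I: Theory. *Review of Economic Studies*, 53, 1986.

[5] C. Davidson and R. Deneckere. Long-run competition in capacity, short-run competition in price, and the Cournot model. *RAND Journal of Economics*, 17, 1986.

[6] M. A. De Francesco. On a property of mixed strategy equilibria of the pricing game. *Economics Bulletin*, 4, 2003.

[7] E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.

[8] M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. arXiv:1601.07702, 2016.

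[9] J. D. Hartline, S. Long, and C. Zhang. Regulation of algorithmic collusion. arXiv:2401.15794, 2024.

[10] O. Jann and C. Schottmüller. Correlated equilibria in homogeneous good Bertrand competition. *Journal of Mathematical Economics*, 57, 2015.

[11] D. M. Kreps and J. A. Scheinkman. Quantity precommitment and Bertrand competition yield Cournot outcomes. *Bell Journal of Economics*, 14, 1983.

[12] R. Levitan and M. Shubik. Price duopoly and capacity constraints. *International Economic Review*, 13, 1972.

[13] L. Liu. Correlated equilibrium of Cournot oligopoly competition. *Journal of Economic Theory*, 68, 1996.

[14] P. Madden. Elastic demand, sunk costs and the Kreps–Scheinkman extension of the Cournot model. *Economic Theory*, 12, 1998.

[15] A. Maiti, J. Liu, K. Jamieson, and L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

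[16] U. Nadav and G. Piliouras. No regret learning in oligopolies: Cournot vs Bertrand. In *SAGT*, 2010.

[17] N. Nisan and E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

[18] M. J. Osborne and C. Pitchik. Price competition in a capacity-constrained duopoly. *Journal of Economic Theory*, 38, 1986.

[19] G. Pavlov. Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, 2023.

## A Proofs from Sections 2 and 3

*Proof of Lemma 2.5.* Round every price down to a multiple of $1/N$. For each fixed price vector, rounding eventually preserves all ties and all strict inequalities. By dominated convergence, expected revenues converge to the original ones as $N\to\infty$.

A deviation that depends on a firm's rounded price is also a deviation that depends on its original price. By (F3), it earns no more against the rounded rival prices than against the original ones. It therefore earns at most the original equilibrium revenue. The same argument applies to constant deviations.

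The rounded distribution has finite support and revenues are bounded. Approximating its probabilities by rational numbers gives the required sequence of days. □

*Proof of Lemma 3.1.* A firm that alone posts the highest price $z$ has yield at most $h(z)$. A largest firm posting $z$ always has yield at least $h(z)$.

We first show that some firm has yield at most $h(\bar z)$. This is clear if $\bar z=0$ or $D(\bar z)\ge K$, since then $h(\bar z)=\bar z$. Otherwise there are two cases.

If no firm has an atom at $\bar z$, some firm has best responses tending to $\bar z$. Along them, the probability that it alone is highest tends to one. Its yield is therefore at most $h(\bar z)$.

If firm $j$ has an atom at $\bar z$, then $\bar z$ is a best response. In a tie at $\bar z$ we have $D(\bar z)-B_j<A_j$, because $A_j+B_j=K$. If $j$ sold a positive amount in such ties with positive probability, a slight price cut would raise its revenue. So it sells nothing in ties, and again its yield is at most $h(\bar z)$.

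*(i)* Suppose that $\ell=0$. Then some firm has zero yield, so it cannot sell at any positive price. Almost surely, its rivals offer at least $D(z)$ below every rational price $z>0$, and hence at least $D(0)$ at price zero. All yields are therefore zero.

Suppose that $\ell>0$. A maximizer of $h$ is at least $\ell$, and demand there exceeds $K-\kappa$. Hence $D(\ell)>K-\kappa$. A largest firm has some yield $y\ge\ell$, and almost surely prices at $y$ or above. Any rival posting $z<y$ with $D(z)\ge K-\kappa$ thus sells out. It follows that all yields are at least $\ell$, and that all would exceed $\ell$ if $y>\ell$. But some yield is at most $h(\bar z)\le\ell$. Therefore $y=\ell=h(\bar z)$, and in particular $D(\bar z)>K-\kappa$.

*(ii)* We may assume that $\ell>0$. By (i), only the remaining firm needs a bound. Let $z\in(0,\bar z]$ be one of its best responses, and let $E$ be the event that all the $N$ firms price below $z$. Its yield is at most $z-d(z)\Pr[E]$.

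For each $j$ among the $N$ firms, let $E_j$ be the event that the other $N-1$ price below $z$. If $j$ posts just below $z$, it sells out whenever $E_j$ fails. Hence $\ell\ge z-d(z)\Pr[E_j]$. The events $E_j\setminus E$ are disjoint, so $\Pr[E_j]\le\Pr[E]+1/N$ for some $j$. The claim follows because $d(z)\le\bar z\le P(K-\kappa)$.

*(iii)* Let $z$ be a best response of firm $i$. Let $E$ be the event that the firms other than $i$ and $j$ offer less than $D(z)$ at prices below $z$. The yield of $i$ is at most $z\Pr[E]$. Put
$$z'=P(D(z)+k_i+k_j)\ge z-\omega(k_i+k_j).$$
If $z'>0$, then $z'<z$ and $D(z')=D(z)+k_i+k_j$, so firm $j$ sells out at $z'$ on the event $E$. Thus the yield of $j$ is at least $z'\Pr[E]$, and this also holds if $z'=0$. Exchanging $i$ and $j$ completes the proof. □

*Proof of Corollary 3.2.* We have $\ell\le P(K-\kappa)\le P(L(n-2)/n)$. If $x\ge L/n$, the firm's yield equals $\ell$, by Lemma 3.1(i). Otherwise it is at most $\ell+V/(n-1)$, by Lemma 3.1(ii). This proves the first claim.

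For the second claim, the yield equals $\max_zz\langle(D(z)-Z)/x\rangle$. A price with $D(z)\ge Z+x_0/2$ is at most $P(Z+x_0/2)$. At any other price with positive sales, $z\le P(Z)$ and the truncated fraction is at most $1/2$. □

## B Proofs from Section 4

*Proof of Theorem 4.3.* Every firm builds $k^*$ in every season. At these capacities, all firms post $\hat p$ with probability $\delta$, and all post $p^*$ otherwise. Each firm has yield
$$p^*+\delta\,\frac{R(\hat p)-R(p^*)}{K^*}>p^* .$$

We check that this is a CCE for small $\delta>0$. A price $z\le p^*$ yields at most $p^*$. For $z>p^*$, let $q=\max\{0,\ D(z)-(n-1)k^*\}$. Since $k^*$ is a Cournot best response, $(z-c)q\le(p^*-c)k^*$. Therefore
$$h(z)=\frac{zq}{k^*}\le p^*-c\min\Big\{1,\frac{K^*-D(z)}{k^*}\Big\}\le p^*-a(z-p^*)$$
for some constant $a>0$, because $P$ is Lipschitz and $z\le V$. The deviation yields at most $\delta z+(1-\delta)h(z)$. This is at most $p^*$ when $\delta\le a/(1+a)$.

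It remains to specify prices after one firm changes its capacity to $x$. If $x>k^*$, use any Nash equilibrium. By Lemma 3.1(i), the deviator's revenue is at most $qP((n-1)k^*+q)$ for some $q\le x$. Its profit is thus at most the Cournot profit.

If $x<k^*$, let every firm post $P(K)$. This is a Nash equilibrium. Lowering the price cannot help, and a firm $j$ that raises its price earns $qP(K-k_j+q)$ for some $q<k_j\le k^*$. This expression is increasing in $q$, since log-concavity gives $P/|P'|\ge p^*/b>k^*$ on $[0,K^*]$. The deviator therefore earns its Cournot payoff from $x$, which is at most the Cournot profit.

At all other capacity vectors, use any Nash equilibrium. □

*Proof of Theorem 4.5.* The function $g$ is continuous and strictly decreasing on $[c,\hat p]$, with $g(c)>D(c)>g(\hat p)$. So $w$ is well defined.

Fix $u\in(c,w)$ and $L\in(D(c),g(u))$. Every firm builds $L/n$ in every season. At these capacities, all firms post a common random price $p\in[u,\hat p]$ with $\Pr[p\ge z]=u/z$ on that interval. A distribution of this form was used for first-price auctions in [8]. Expected industry revenue is
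$$R(u)+\int_u^{\hat p}\frac uz\,dR(z)=u\,g(u),$$
so every yield exceeds $u$.

For large $n$, any $n-1$ firms can supply $D(c)$. A firm deviating to a fixed price $z$ then sells nothing when $p<z$, so its yield is at most $z\Pr[p\ge z]\le u$. The prices therefore form a CCE.

At all other capacity vectors, use a Nash equilibrium. Since $P(L)<c$, Corollary 3.2 shows that for large $n$ every capacity deviation earns at most zero. The history thus has no regret, and its industry profit is $u\,g(u)-cL>0$. Letting $u\uparrow w$ proves the lower bound.

For regular demand, $P$ is convex on $[0,\infty)$. By (1) and Jensen's inequality, the long-run average capacity is at least $D(c)-o(1)$ as $n\to\infty$. Revenue never exceeds $R(\hat p)$, by (F2). This proves the upper bound. □
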